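# A Sharp Exponent for Gaussianity of the Nonlinear Filter in the Lorenz–63 System

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalman-type filters and small-noise expansions start from a Gaussian approximation of the conditional distribution. We study when this approximation survives over long times if the system noise $\epsilon$ is smaller than the observation noise $\sigma$. For dissipative systems with additive isotropic noise and linear observations satisfying a detectability condition, the filter is within $C(\sigma^2/\epsilon)\sqrt{\log(1/\epsilon)}$ of a Gaussian law in root-mean-square total variation, uniformly in time. For the classical Lorenz–63 model, started in the basin of its attractor and with the first or second coordinate observed, we prove a lower bound with the matching exponent. It holds on time average, over horizons from logarithmic to exponential length in $1/\epsilon$. In particular, if $\epsilon=\sigma^\alpha$ and $\sigma\to0$, the averaged distance to the Gaussian family is $\sigma^{2-\alpha+o(1)}$ for $1<\alpha<2$, and it stays bounded away from zero for $\alpha\ge2$. In this regime the long-time small parameter is therefore $\sigma^2/\epsilon$, which grows as the system noise decreases.

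## 1 Introduction

Data assimilation estimates the state of a dynamical system from noisy observations. We consider the continuous-time model

$$dX_t=a(X_t)\,dt+\epsilon\,dV_t,\quad X_0=x_0,\qquad dY_t=HX_t\,dt+\sigma\,dW_t,\quad Y_0=0,\tag{1.1}$$

where $V$ and $W$ are independent Wiener processes of dimensions $d_1$ and $d_2$. The filter $\pi_t$ is the conditional law of $X_t$ given the observation history $\mathcal Y_t$. Most practical algorithms treat $\pi_t$ as Gaussian or as a small perturbation of a Gaussian law. For example, Carrillo et al. (2024) bound the error of the mean-field ensemble Kalman filter in terms of the non-Gaussianity of the true filter. Morzfeld and Hodyss (2019) examine Gaussian approximations numerically in the Lorenz–63 model.

Gaussian behavior has been proved in several asymptotic regimes. Picard (1991) analyzes the extended Kalman filter when the noises are governed by one small parameter. Paulin et al. (2019) and Konen and Nickl (2025) obtain Gaussian approximations for deterministic dynamics on a fixed time interval. Over long times, Law et al. (2014) and Sanz-Alonso and Stuart (2015) bound the estimation error for partially observed chaotic systems, but do not determine the shape of $\pi_t$. For linear models without system noise, Bocquet et al. (2017) show that the covariance collapses onto the unstable-neutral subspace.

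Kurisaki (2026a,b,c) expands the filter in $\epsilon$ around a Kalman–Bucy filter, with $\sigma$ and the horizon fixed. Kurisaki and Takeda (2026) apply the second-order expansion to Lorenz–63, reset it repeatedly to reach long horizons, and leave the long-time theory open. Their Table 2 contains the observation that motivates this paper: over a long horizon, the approximations become *worse* as $\epsilon$ decreases. Under full observation with $\sigma=0.8$, the distance from their first-order estimate to a particle-filter reference is $0.580$, $1.183$ and $5.934$ for $\epsilon=1$, $0.5$ and $0.2$.

We show that the exact filter itself moves away from the Gaussian family as $\epsilon$ decreases. The geometric picture is as follows. Chaos keeps the filter at width $\sigma$ along an unstable direction, while dissipation compresses it to thickness $\epsilon$ in another direction. Curvature bends it by $\sigma^2$, and the bend becomes visible when $\sigma^2$ reaches $\epsilon$. A proof has to show that no other mechanism destroys Gaussianity earlier, even though the filter may have a very long memory. It also has to show that width, thinness and curvature occur simultaneously on the actual Lorenz attractor.

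Our contributions are the following.

1. For dissipative systems satisfying a detectability condition, and for $\epsilon\le\sigma$, we prove a time-uniform Gaussian approximation with error $C(\sigma^2/\epsilon)\sqrt{\log(1/\epsilon)}$ (Theorem 2.1). Its covariance solves a Riccati equation along a reference trajectory that is reset at integer times. No hyperbolicity is assumed.
2. For Lorenz–63 with $x_0$ in the basin of the attractor, detectable observations, and small $\sigma$ and $\epsilon/\sigma$, we prove the lower bound $c\min\{1,\sigma^2/\epsilon\}^{1+\eta}$ for every $\eta>0$ (Theorem 3.2). It concerns the distance to all Gaussian laws, averaged over any horizon between a multiple of $\log(1/\epsilon)$ and $e^{1/\epsilon}$.
3. These bounds identify $\alpha=2$ as the critical exponent for $\epsilon=\sigma^\alpha$ in that setting (Corollary 3.3). To our knowledge, neither side of this transition has been proved before.

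Section 2 proves the general upper bound. Section 3 treats the Lorenz–63 model. Section 4 discusses the scope of the results.

## 2 General theory for the Gaussian approximation of the filter

### 2.1 Setting and statement

Throughout, $0<\epsilon\le\sigma\le1/2$ and

$$g=\sigma^2/\epsilon .$$

We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $d_{\rm TV}$ for total variation distance, and $\phi_t$ for the flow of $a$. Constants $c,C$ do not depend on $\epsilon$, $\sigma$ or time. We assume the following.

**[A1]** The drift is $C^3$, and its derivatives of order at most three grow at most polynomially. There are $x_c\in\mathbb R^{d_1}$ and $c_0,R>0$ such that $|x_0-x_c|\le R$ and

$$(x-x_c)\cdot a(x)\le-c_0(|x-x_c|^2-R^2)\qquad\text{for all }x.$$

Let $B$ be the closed ball with center $x_c$ and radius $R+1$. It is forward invariant under $\phi_t$.

**[A2]** There is a symmetric positive definite matrix $M$ such that $u^\top M\,\partial a(x)u<0$ for all $x\in B$ and all nonzero $u\in\ker H$.

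Condition [A2] is automatic under full observation. It also holds with $M=I$ for Lorenz–96 in dimension $6,9,12,\dots$ when only every third coordinate is unobserved.

We construct the reference trajectory from a nudged observer, in the spirit of Law et al. (2014). By compactness, $G=K_1M^{-1}H^\top$ with $K_1$ large satisfies

$$u^\top M(\partial a(x)-GH)u\le-\lambda\,u^\top Mu\qquad(x\in B,\ u\in\mathbb R^{d_1})\tag{2.1}$$

for some $\lambda>0$. Let $\mathrm{pr}$ be the nearest-point projection onto $B$ in the $M$-inner product, and set

$$F(x)=a(x)-GHx,\qquad \tilde F(x)=F(\mathrm{pr}\,x)-K_2(x-\mathrm{pr}\,x).$$

Put $p=\mathrm{pr}\,x-\mathrm{pr}\,y$ and $q=x-y-p$. Then $\langle p,q\rangle_M\ge0$, so for $K_2$ large,

$$\langle\tilde F(x)-\tilde F(y),x-y\rangle_M\le-\lambda|p|_M^2+C|p|_M|q|_M-K_2|q|_M^2\le-\tfrac\lambda4|x-y|_M^2.\tag{2.2}$$

Define the $\mathcal Y_t$-adapted processes

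$$\boxed{\begin{aligned}
d\bar X_t&=\tilde F(\bar X_t)\,dt+G\,dY_t,\qquad \bar X_0=x_0,\\
X^{[0]}_t&=\phi_{t-k}(\mathrm{pr}\,\bar X_k)\quad(k\le t<k+1),\qquad A(t)=\partial a(X_t^{[0]}),\\
\dot P&=AP+PA^\top+\epsilon^2I-\sigma^{-2}PH^\top HP,\qquad P(0)=0.
\end{aligned}}$$

**Theorem 2.1.** *Assume [A1] and [A2]. There are a constant $C$ and $\mathcal Y_t$-measurable vectors $\mu_t$ such that*

$$\sup_{t>0}\big\|d_{\rm TV}\big(\pi_t,\mathcal N(\mu_t,P(t))\big)\big\|_2\le C\,\frac{\sigma^2}{\epsilon}\sqrt{\log(1/\epsilon)}.$$

*Remark 1.* A neutral direction can give the filter a memory of length $\sigma/\epsilon$. Comparing (1.1) directly with its linearization costs relative entropy of order $g^2$ per unit time, which would require $\epsilon\gg\sigma^{5/3}$. To reach the exponent 2, we retain the quadratic part of the drift and estimate the Hessian of its log-likelihood. This Hessian does not grow with the length of the window.

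### 2.2 The reference trajectory

Let $e_t=X_t-X_t^{[0]}$, and let $\Phi(s,t)$ be the fundamental matrix of $A$ from time $s$ to time $t$.

**Lemma 2.2.** *For every $p\ge1$, integer $k\ge0$ and $t\in[k,k+1)$,*

$$\|e_t\|_p\le C_p\sigma,\qquad\|e_t-\Phi(k,t)e_k\|_p\le C_p(\epsilon+\sigma^2),\qquad \mathbb P\big(|e_k|>C\sigma\sqrt{\log(1/\epsilon)}\big)\le C\epsilon^3.$$

*Proof.* Let $r_t=(|X_t-x_c|-R)_+$. For $p\ge3$, Itô's formula and [A1] give

$$\tfrac{d}{dt}E r_t^p\le-c_0p\,Er_t^p+C_p\epsilon^2E(r_t^{p-1}+r_t^{p-2}).$$

Hence $\sup_t\|r_t\|_p\le C_p\epsilon$. For any fixed $m$, the variable $\beta_t=(1+|X_t|^m)1_{\{X_t\notin B\}}$ is therefore $O(\epsilon^q)$ in $L^p$ for all $p,q$.

Let $dO_t=-O_t\,dt+\epsilon\,dV_t-\sigma G\,dW_t$ with $O_0=0$, so that $\|O_t\|_p\le C\sigma\sqrt p$. The process $X-\bar X-O$ has derivative $F(X)-\tilde F(\bar X)+O$. The function $\tilde F$ is Lipschitz and equals $F$ on $B$. Thus (2.2) gives, for $m$ large,

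$$|X_t-\bar X_t|\le |O_t|+C\int_0^te^{-\lambda(t-s)/4}(|O_s|+\beta_s)\,ds .$$

Also $|e_k|\le C(|X_k-\bar X_k|+\beta_k)$. This proves the first bound at integer times. Markov's inequality, with $p=3\log(1/\epsilon)$ for the terms involving $O$, proves the third bound.

For $y\in B$ we have $|a(X_s)-a(y)|\le C(|X_s-y|+\beta_s)$, so Gronwall's inequality extends the first bound to all $t$. Finally, on $[k,k+1)$ we have $de_s=A(s)e_s\,ds+\epsilon\,dV_s+O_{L^p}(\sigma^2)\,ds$. Variation of constants gives the second bound. ∎

### 2.3 Reduction to a tilted Gaussian law

Fix $t>0$ and set

$$\ell=C_1\sqrt{\log(1/\epsilon)},\qquad n=\lceil C_2(\sigma/\epsilon)\log(1/\epsilon)\rceil,\qquad t_0=\max\{0,\lfloor t\rfloor-n\},$$

with $C_1,C_2$ large. We may assume that $g\ell$ is smaller than any prescribed constant, since otherwise the theorem is trivial. In particular, $\sigma^2\le\epsilon$ and $n\le C/\epsilon$.

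For integers $t_0\le k<t$, let $I_k=[k,\min\{k+1,t\}]$ and $z_k=(X_k-X_k^{[0]})/\sigma$. Define a bounded, $\mathcal Y_k$-measurable matrix $\Psi(s)$ on $I_k$ by

$$\Psi(s)(u\otimes v)=\tfrac12\partial^2a(X^{[0]}_s)\big[\Phi(k,s)u\otimes\Phi(k,s)v\big].$$

Introduce the drifts

$$a^{\rm lin}_s=a(X^{[0]}_s)+A(s)(X_s-X_s^{[0]}),\qquad\tilde a_s=a_s^{\rm lin}+\sigma^2\Psi(s)z_k^{\otimes2}.$$

Taylor's formula and Lemma 2.2 give

$$\|a(X_s)-\tilde a_s\|_p\le C_p\,\sigma\epsilon.\tag{2.3}$$

Let $\tilde{\mathbb P}$ be the law of $(X,Y)$ when the drift in (1.1) is replaced by $\tilde a$ on $[t_0,t]$. The modified equation is linear on each block, so it has a unique nonexplosive solution.

Now freeze the observation path. Start the diffusion with drift $a^{\rm lin}$ and noise $\epsilon\,dV$ at $X_{t_0}=x$, and reweight its law by

$$\exp\Big(\sigma^{-2}\int_{t_0}^t HX_s\cdot dY_s-\tfrac12\sigma^{-2}\int_{t_0}^t|HX_s|^2ds\Big).$$

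The normalized law $\gamma^x$ is the Gaussian smoothing law of a linear model. Define the affine path functionals

$$\xi_k=\epsilon^{-1}\int_{I_k}\Psi(s)^\top(dX_s-a_s^{\rm lin}\,ds),\qquad\theta_k=(z_k,\xi_k),\qquad\theta=(\theta_k)_k .$$

By Girsanov's theorem (Liptser and Shiryaev, 2001, Chapter 7) and Bayes' formula, the $\tilde{\mathbb P}$-law of $X_{[t_0,t]}$ given $\mathcal Y_t$ and $X_{t_0}=x$ is

$$\tilde\Pi^x\propto\exp\Big(\sum_kU_k(\theta_k)\Big)\gamma^x,\qquad U_k(z,\xi)=g\,\xi\cdot z^{\otimes2}-\frac{g^2}2\int_{I_k}|\Psi(s)z^{\otimes2}|^2ds.\tag{2.4}$$

Let $\Pi$ be the true conditional law of $X_{[t_0,t]}$ given $\mathcal Y_t$ and $X_{t_0}$. For $j=1,2$, let $\mathcal G_j=\{\max_k|\theta_k|\le j\ell\}$.

**Lemma 2.3.** *We have $\|d_{\rm TV}(\Pi,\tilde\Pi^{X_{t_0}})\|_2+\|\tilde\Pi^{X_{t_0}}(\mathcal G_1^c)\|_2\le Cg\ell$.*

*Proof.* By the chain rule for relative entropy, Girsanov's theorem and (2.3),

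$$E\,\mathrm{KL}(\Pi\,\|\,\tilde\Pi^{X_{t_0}})\le\frac1{2\epsilon^2}E\int_{t_0}^t|a(X_s)-\tilde a_s|^2ds\le C(n+1)\sigma^2\le Cg^2\ell^2.$$

Pinsker's inequality bounds the first term. Under $\mathbb P$,

$$\xi_k=\int_{I_k}\Psi^\top dV+\epsilon^{-1}\int_{I_k}\Psi^\top(a(X_s)-\tilde a_s)\,ds+O(g|z_k|^2).$$

The first integral is conditionally Gaussian with bounded covariance. The second term is $O(\sqrt\epsilon)$ in $L^6$. The third is at most $\ell/8$ when $|z_k|\le\ell/2$. Together with Lemma 2.2, this gives $\mathbb P(|\theta_k|>\ell)\le C\epsilon^3$. Hence $\mathbb P(\mathcal G_1^c)\le C\epsilon^2\le Cg^2$.

To finish, use $\tilde\Pi^{X_{t_0}}(\mathcal G_1^c)\le\Pi(\mathcal G_1^c)+d_{\rm TV}(\Pi,\tilde\Pi^{X_{t_0}})$ and $\|\Pi(\mathcal G_1^c)\|_2^2\le\mathbb P(\mathcal G_1^c)$. ∎

### 2.4 Covariance of the Gaussian law

We use the standard description of linear smoothing laws (see Hairer et al., 2005). Write $Du=\dot u-Au$. The Cameron–Martin space of $\gamma^x$ is $\mathbb H=\{u\in H^1([t_0,t]):u(t_0)=0\}$, with inner product

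$$\mathcal Q(u,v)=\int_{t_0}^t\big(\epsilon^{-2}Du\cdot Dv+\sigma^{-2}Hu\cdot Hv\big)ds.$$

We abbreviate $\mathcal Q(u)=\mathcal Q(u,u)$. The linear part of $\theta_k$ is

$$\Theta_ku=\Big(u(k)/\sigma,\ \epsilon^{-1}\int_{I_k}\Psi^\top Du\,ds\Big).$$

For $f=(f_k)_k$, the function $u_f(s)=\operatorname{Cov}_{\gamma^x}(X_s,f\cdot\theta)$ is the element of $\mathbb H$ satisfying $\mathcal Q(u_f,v)=f\cdot\Theta v$ for all $v\in\mathbb H$. The law $\gamma^{x'}$ is the translate of $\gamma^x$ by the path $h$ with $h(t_0)=x'-x$ and $\mathcal Q(h,v)=0$ for all $v\in\mathbb H$.

Let $\chi(s)=e^{\beta(s-t_0)}$, where $\beta=c\epsilon/\sigma$ with $c$ small, and put $|f|_\chi^2=\sum_k\chi(k)^2|f_k|^2$.

**Lemma 2.4.** *For every observation path, $\operatorname{Cov}_{\gamma^x}(\theta)\le CI$, and*

$$|\Theta u_f|_\chi+\frac{\chi(t)}\sigma|u_f(t)|\le C|f|_\chi.\tag{2.5}$$

*If $t-t_0\ge1$, then also*

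$$|\Theta h|_\chi+\frac{\chi(t)}\sigma|h(t)|\le\frac C\epsilon|x'-x|.\tag{2.6}$$

*The constants do not depend on the length of the window.*

*Proof.* Put $[u]_k^2=\sigma^{-2}\sup_{I_k}|u|^2+\epsilon^{-2}\int_{I_k}|Du|^2$, so that $|\Theta_ku|\le C[u]_k$. For $u\in\mathbb H$, write $\dot u=(A-GH)u+Du+GHu$. By (2.1),

$$|u(s)|\le C\int_{t_0}^se^{-\lambda(s-r)}(|Du|+|Hu|)\,dr.$$

Since $\epsilon\le\sigma$, Young's convolution inequality gives

$$\sum_k[u]_k^2\le C\mathcal Q(u).\tag{2.7}$$

Thus $\Theta$ is bounded on $\mathbb H$, which proves the covariance bound.

For the remaining bounds we use the exponential weights of Combes and Thomas (1973). A direct computation and (2.7) give

$$\mathcal Q(u,\chi^2u)=\mathcal Q(\chi u)-\frac{\beta^2}{\epsilon^2}\int|\chi u|^2\ge\tfrac12\mathcal Q(\chi u).$$

Since $\beta/\epsilon\le1/\sigma$, the quantities $\chi(k)[u]_k$, $[\chi u]_k$ and $\chi(k)^{-1}[\chi^2u]_k$ are comparable. Testing the equation for $u_f$ with $\chi^2u_f$ therefore yields $\mathcal Q(\chi u_f)\le C|f|_\chi\mathcal Q(\chi u_f)^{1/2}$. Now (2.5) follows from (2.7).

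Finally, write $h=h^0+u$, where $h^0(s)=(1+t_0-s)_+(x'-x)$ and $u\in\mathbb H$. Then

$$\tfrac12\mathcal Q(\chi u)\le|\mathcal Q(h^0,\chi^2u)|\le C\epsilon^{-1}|x'-x|\,\mathcal Q(\chi u)^{1/2},$$

which gives (2.6). ∎

### 2.5 Proof of Theorem 2.1

**Step 1: truncation.** Choose a smooth function $\psi$ equal to one on the ball of radius 2 and supported in the ball of radius 3. Put

$$\hat U(\theta)=\sum_k\psi(\theta_k/\ell)U_k(\theta_k),\qquad\hat\Pi^x\propto e^{\hat U(\theta)}\gamma^x .$$

The Hessian of $\hat U$ is block diagonal, with norm at most $C(g\ell+g^2\ell^2)\le Cg\ell$.

Under $\gamma^x$, represent $(\theta,X_t)$ as $(\theta^x+L_1\omega,\ m^x+L_2\omega)$, where $\omega$ is a finite-dimensional standard Gaussian vector. The matrices $L_1,L_2$ do not depend on $x$, and $\|L_1\|\le C$ by Lemma 2.4. Under the tilted law, $\omega$ has a density $e^{-\mathcal V}$ with

$$(1-\varrho)I\le\nabla^2\mathcal V\le(1+\varrho)I,\qquad\varrho=Cg\ell\le\tfrac12.\tag{2.8}$$

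In particular, it satisfies the Poincaré inequality with constant 2 (Brascamp and Lieb, 1976).

Apply that inequality to $\min\{1,(2-\max_k|\theta_k|/\ell)_+\}$. This function equals one on $\mathcal G_1$, vanishes outside $\mathcal G_2$, and is $C$-Lipschitz in $\omega$. We obtain

$$\hat\Pi^x(\mathcal G_1)\,\hat\Pi^x(\mathcal G_2^c)\le C\,\hat\Pi^x(\mathcal G_2\setminus\mathcal G_1).$$

The measures $\hat\Pi^x$ and $\tilde\Pi^x$ are proportional on $\mathcal G_2$. If $\tilde\Pi^x(\mathcal G_1^c)\le1/2$, it follows that $\hat\Pi^x(\mathcal G_2^c)\le C\tilde\Pi^x(\mathcal G_1^c)$. In all cases, therefore,

$$d_{\rm TV}(\hat\Pi^x,\tilde\Pi^x)\le C\,\tilde\Pi^x(\mathcal G_1^c).\tag{2.9}$$

**Step 2: the terminal marginal.** Let $P_0=L_2L_2^\top>0$. The vector $y=P_0^{-1/2}L_2\omega$ consists of $d_1$ orthonormal coordinates of $\omega$. Its potential $\mathcal V_1$ also satisfies (2.8). The lower bound is the Prékopa–Brascamp–Lieb theorem on marginals. The upper bound follows from

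$$\nabla^2\mathcal V_1=E[\nabla_y^2\mathcal V\mid y]-\operatorname{Cov}(\nabla_y\mathcal V\mid y).$$

Let $\bar y$ be the mean of $y$. The vector field $\nabla\mathcal V_1(y)-(y-\bar y)$ has mean zero and derivative of norm at most $\varrho$. The Gaussian logarithmic Sobolev inequality, followed by the Poincaré inequality, gives

$$\mathrm{KL}\big(\mathrm{Law}(y)\,\|\,\mathcal N(\bar y,I)\big)\le\tfrac12E|\nabla\mathcal V_1(y)-(y-\bar y)|^2\le d_1\varrho^2.$$

Write $\hat\Pi_t^x$ for the law of $X_t$ under $\hat\Pi^x$, and $\hat m(x)$ for its mean. Then

$$d_{\rm TV}\big(\hat\Pi^x_t,\mathcal N(\hat m(x),P_0)\big)\le Cg\ell.\tag{2.10}$$

If $t_0=0$, then $x=x_0$ and $P_0=P(t)$, so Lemma 2.3, (2.9) and (2.10) finish the proof. From now on let $t_0>0$. Choose $C_2$ so that $\chi(t)\ge\epsilon^{-4}$.

**Step 3: forgetting the initial point.** The tilted law of $\omega$ is the equilibrium of the Langevin equation

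$$d\omega_r=\{-\omega_r+L_1^\top\nabla\hat U(\theta^x+L_1\omega_r)\}\,dr+\sqrt2\,d\mathcal B_r,$$

where $\mathcal B$ is an auxiliary Wiener process. By (2.8), its means converge as $r\to\infty$.

Run this equation for $x$ and $x'$ with the same noise and initial value. The difference of the two solutions is $L_1^\top f_r$, where $f_r=\int_0^re^{-(r-r')}d_{r'}\,dr'$ and $d_r$ is the difference of the two values of $\nabla\hat U$. The two values of $\theta$ differ by $\Theta h+\Theta u_{f_r}$, and those of $X_t$ differ by $h(t)+u_{f_r}(t)$.

Because $\nabla^2\hat U$ is block diagonal, (2.5) gives

$$|d_r|_\chi\le Cg\ell\,(|\Theta h|_\chi+|f_r|_\chi).$$

For small $g\ell$, this implies $\sup_r|f_r|_\chi\le|\Theta h|_\chi$. By (2.5) and (2.6),

$$|\hat m(x')-\hat m(x)|\le C\epsilon^3|x'-x|.\tag{2.11}$$

**Step 4: conclusion.** For any vector $w$, we have $w^\top P_0w=\sup_{u\in\mathbb H}(w\cdot u(t))^2/\mathcal Q(u)$. Taking $u(s)=(s-t+1)_+w$ gives $P_0\ge c\epsilon^2I$.

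The matrix $P(t)$ is the terminal covariance of the linear smoothing law on $[0,t]$. Under that law, $\operatorname{Cov}(X_{t_0})\le C\sigma^2I$, by Lemma 2.4 applied on $[0,t]$. Conditioning on $X_{t_0}$ and using (2.6) gives $0\le P(t)-P_0\le C\epsilon^6I$.

Set $\mu_t=\hat m(X_{t_0}^{[0]})$. These bounds and (2.11) imply

$$d_{\rm TV}\big(\mathcal N(\hat m(X_{t_0}),P_0),\mathcal N(\mu_t,P(t))\big)\le C\epsilon^2(1+|e_{t_0}|).$$

Combining this with Lemma 2.3, (2.9) and (2.10), the terminal marginal $\Pi_t$ of $\Pi$ satisfies $\|d_{\rm TV}(\Pi_t,\mathcal N(\mu_t,P(t)))\|_2\le Cg\ell$. Since $\pi_t=E[\Pi_t\mid\mathcal Y_t]$, Jensen's inequality completes the proof. ∎

## 3 Application to the Lorenz–63 model

### 3.1 The critical exponent

Let $b=8/3$. The Lorenz–63 drift and its constant Hessian $S=\partial^2a$ are

$$a(x)=\begin{pmatrix}10(x_2-x_1)\\x_1(28-x_3)-x_2\\x_1x_2-bx_3\end{pmatrix},\qquad S[u^{\otimes2}]=2u_1\begin{pmatrix}0\\-u_3\\u_2\end{pmatrix}.$$

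With $x_c=(0,0,38)$, we have $(x-x_c)\cdot a(x)=-10x_1^2-x_2^2-bx_3(x_3-38)$. Thus [A1] holds for $R$ large.

Condition [A2] holds whenever the first or second coordinate is observed. If $u_1=0$, then $u^\top\partial a(x)u=-u_2^2-bu_3^2$. If $u_2=0$ and $M=\operatorname{diag}(K,1,1)$, then

$$u^\top M\partial a(x)u=-10Ku_1^2+x_2u_1u_3-bu_3^2,$$

which is negative definite on $B$ for $K$ large. This covers the observation matrices $H_{\rm full}$, $H_{xz}$, $H_x$ and $H_y$ of Kurisaki and Takeda (2026).

We use the following known description of the attractor.

**Proposition 3.1** (Tucker, 2002; Morales et al., 2004; see also Araújo and Pacifico, 2010). *The Lorenz attractor $\Lambda$ is a compact, invariant, asymptotically stable set. It has a continuous invariant splitting $\mathbb R^3=E^s_x\oplus E^{cu}_x$ with $\dim E_x^s=1$. For $x\in\Lambda$ and $t\ge0$,*

$$\|\partial\phi_t|_{E^s_x}\|\le Ce^{-ct},\qquad\|\partial\phi_t|_{E_x^s}\|\,\|(\partial\phi_t|_{E_x^{cu}})^{-1}\|\le Ce^{-ct},\qquad|\det(\partial\phi_t|_{E_x^{cu}})|\ge C^{-1}e^{ct}.$$

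The basin of $\Lambda$ is the open set of points whose forward orbits approach $\Lambda$. Define

$$\Delta_t=\inf_{\gamma\text{ Gaussian}}d_{\rm TV}(\pi_t,\gamma),\qquad \mathcal D_T=\Big(\frac1T\int_0^TE\Delta_t^2\,dt\Big)^{1/2}.$$

The infimum is taken separately for each observation path, over all means and covariances.

**Theorem 3.2.** *Let $a$ be the Lorenz–63 drift, let $x_0$ lie in the basin of $\Lambda$, and assume [A2]. For every $\eta>0$ there is $c>0$ such that*

$$\mathcal D_T\ge c\,\min\{1,\sigma^2/\epsilon\}^{1+\eta}$$

*whenever $\sigma\le c$, $0<\epsilon\le c\sigma$, and $c^{-1}\log(1/\epsilon)\le T\le e^{1/\epsilon}$.*

The theorem includes the limit $\epsilon\to0$ with a small fixed $\sigma$. Combining it with Theorem 2.1 gives the following.

**Corollary 3.3.** *Under the same assumptions, let $\epsilon=\sigma^\alpha$ with $\alpha>1$. Let $\sigma\to0$ with $T/\log(1/\sigma)\to\infty$ and $T\le e^{1/\epsilon}$. Then*

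$$\mathcal D_T=\sigma^{2-\alpha+o(1)}\quad(1<\alpha<2),\qquad\liminf\mathcal D_T>0\quad(\alpha\ge2).$$

The next three subsections establish curvature, width and thinness. The last combines them through the equation for the third conditional cumulant.

### 3.2 Orbits without curvature

Call $x\in\mathbb R^3$ *flat* if there are nonzero vectors $u,w$ with $w\cdot u=0$ such that

$$w_s\cdot S[u_s^{\otimes2}]=0\quad\text{for all small }s\ge0,\qquad u_s=\partial\phi_s(x)u,\quad w_s=\partial\phi_s(x)^{-\top}w.$$

**Lemma 3.4.** *The flat points and the equilibria lie in a flow-invariant real algebraic set $Z$ of dimension at most one.*

*Proof.* Let $p_0=w\cdot S[u^{\otimes2}]$. Let $p_j$ be its $j$th derivative along the polynomial system

$$\dot x=a(x),\qquad\dot u=\partial a(x)u,\qquad\dot w=-\partial a(x)^\top w.$$

The equations $w\cdot u=0$ and $p_j=0$ for all $j\ge0$ define an algebraic subset of $\mathbb C^3\times\mathbb{CP}^2\times\mathbb{CP}^2$, invariant under the local complex flow. Projective spaces are complete, so its projection $Z_{\mathbb C}\subset\mathbb C^3$ is an invariant algebraic set. It contains all flat points.

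*An equilibrium outside $Z_{\mathbb C}$.* Let $x_*=(q,q,27)$, with $q=\sqrt{72}$, and let $A_*=\partial a(x_*)$. Its characteristic polynomial is

$$\lambda^3+\tfrac{41}3\lambda^2+\tfrac{304}3\lambda+1440 .$$

It has a root $\lambda_0\in(-14,-13)$. The other two roots have sum in $(-2/3,1/3)$ and product greater than 100. They are therefore nonreal conjugates with real part in $(-1/3,1/6)$.

Suppose that $x_*\in Z_{\mathbb C}$. The fiber above $x_*$ is closed and invariant under $(e^{sA_*},e^{-sA_*^\top})$ for all $s\in\mathbb C$. Let $s\to\infty$ along a ray on which the three numbers $\operatorname{Re}(s\lambda_i)$ are distinct. We obtain a point of the fiber with $A_*u=\lambda u$ and $A_*^\top w=\lambda'w$. Since the eigenvalues are simple and $w\cdot u=0$, we have $\lambda\ne\lambda'$.

The eigenvector equations force $u_1\neq0$ and $w_3\ne0$. After normalizing $u_1=w_3=1$, they give

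$$u_2=1+\lambda/10,\qquad(b+\lambda)u_3=q(1+u_2),\qquad qw_2=-(b+\lambda').$$

The equation $p_0=0$ reads $u_2=w_2u_3$, and hence

$$(10+\lambda)(b+\lambda)+(b+\lambda')(20+\lambda)=0.\tag{3.1}$$

Each of the three possible cases is contradictory.

- If $\lambda=\lambda_0$, then (3.1) makes $\lambda'$ real.
- If $\lambda$ is nonreal and $\lambda'=\lambda_0$, then (3.1) is a real quadratic equation in $\lambda$, so $2\operatorname{Re}\lambda=-10-2b-\lambda_0$. The trace of $A_*$ gives $2\operatorname{Re}\lambda=-11-b-\lambda_0$. This would require $b=1$.
- If $\lambda'=\bar\lambda$, the imaginary part of (3.1) gives $\operatorname{Re}\lambda=5-b=7/3$.

Thus $x_*\notin Z_{\mathbb C}$.

*There is no two-dimensional component.* Such a component would be an invariant hypersurface $\{p=0\}$, with $p$ irreducible and $p(x_*)\ne0$. Invariance implies that $p$ divides $a\cdot\nabla p$. Multiplying $p$ by its conjugate polynomial, we obtain a real nonconstant polynomial $\varphi$ with

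$$a\cdot\nabla\varphi=k\varphi,\qquad\varphi(x_*)\ne0,$$

where $k$ is a real polynomial of degree at most one.

Write the top homogeneous part of $\varphi$ as $x_1^j\varphi_0$, where $x_1$ does not divide $\varphi_0$. If $k_1$ is the linear part of $k$, comparison of top degrees gives

$$x_1(x_2\partial_3-x_3\partial_2)\varphi_0=k_1\varphi_0.$$

So $k_1=c'x_1$, where $c'$ is a real eigenvalue of the generator of rotations. Hence $c'=0$ and $k$ is constant. Evaluation at $x_*$ gives $k=0$, so $\varphi$ is a first integral. Every orbit enters $B$, so $\varphi$ is bounded on $\mathbb R^3$ and therefore constant. This is a contradiction.

Take $Z$ to be the union of $Z_{\mathbb C}\cap\mathbb R^3$ and the three equilibria. ∎

### 3.3 Entropy and the width of the filter

For the rest of Section 3 we work along an arbitrary sequence of parameters satisfying

$$\sigma\to0,\qquad\epsilon/\sigma\to0,\qquad T/\log(1/\epsilon)\to\infty,\qquad T\le e^{1/\epsilon}.\tag{3.2}$$

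Estimates are asserted sufficiently far along this sequence. Put

$$m_t=E[X_t\mid\mathcal Y_t],\qquad\bar P_t=\sigma^{-2}\operatorname{Cov}(X_t\mid\mathcal Y_t).$$

By Lemma 2.2, $(X_t-m_t)/\sigma$, $(m_t-X_t^{[0]})/\sigma$ and $\bar P_t$ are bounded in every $L^p$.

Fix a positive integer $\tau$ such that, for $f=\phi_\tau$, the product of norms in Proposition 3.1 is at most $1/2$ and

$$J(x):=\log|\det(\partial f|_{E^{cu}_x})|\ge1\qquad(x\in\Lambda).$$

Consider the cones $\mathcal C(y)=\{v^s+v^{cu}:|v^s|\le\vartheta|v^{cu}|\}$ defined by the splitting at $y$. Continuity and compactness give the following property.

**(C)** For every $\varepsilon_0\in(0,1/4)$ there are $\vartheta,\rho>0$ with the following property. If $y,y'\in\Lambda$, $|y'-f(y)|\le\rho$ and $\|L-\partial f(y)\|\le\rho$, then $L\,\mathcal C(y)\subset\mathcal C(y')$. Moreover, $L$ multiplies area on every plane in $\mathcal C(y)$ by at least $e^{J(y)-\varepsilon_0}$.

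Let $N=\lfloor T/\tau\rfloor$. Let $\Omega_0$ be the event that $\epsilon|V_s-V_{s'}|\le\epsilon^{1/4}$ whenever $s,s'\le T$ and $|s-s'|\le\tau$. Then

$$\mathbb P(\Omega_0^c)\le CTe^{-c\epsilon^{-3/2}}=O(\epsilon^p)\qquad\text{for every }p.$$

On $\Omega_0$, the random solution maps $f_k$ from time $k\tau$ to time $(k+1)\tau$ converge to $f$ in $C^1$ on bounded sets, uniformly in $k<N$. By asymptotic stability, each neighborhood of $\Lambda$ therefore admits a fixed $k_0\ge1$ such that, on $\Omega_0$, it contains $X_{k\tau}$ for all $k_0\le k\le N$.

Pass to a subsequence along which $N^{-1}\sum_{k<N}\mathrm{Law}(X_{k\tau})$ converges weakly to a measure $\nu$. This measure is $f$-invariant and supported on $\Lambda$.

**Lemma 3.5.** *We have $\nu(Z)=0$ and*

$$\liminf\frac1N\int_0^{N\tau}E\operatorname{tr}(H\bar P_sH^\top)\,ds>0.\tag{3.3}$$

The proof adapts the volume argument of Bowen and Ruelle (1975). For related entropy bounds on zero-noise limits, see Cowieson and Young (2005).

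*Proof.* Fix $\varepsilon_0$ as in (C). Choose a finite partition of $\mathbb R^3$ with $\nu$-null boundaries, consisting of small cells covering a neighborhood of $\Lambda$ and one remaining cell. Assign to each small cell $i$ a point $y(i)\in\Lambda$ within $\rho'$ of all its points, where $\rho'$ is sufficiently small. Let $\iota_k$ be the cell containing $X_{k\tau}$, and put $\iota=(\iota_k)_{k_0\le k\le N}$.

*Probability of an itinerary.* Fix a sequence $i=(i_k)$ of small cells. Fix also the noise increments after time $k_0\tau$, subject to the bounds defining $\Omega_0$. Let $\mathcal B$ be the set of positions at time $k_0\tau$ that follow this itinerary. Slice $\mathcal B$ by planes parallel to $E^{cu}_{y(i_{k_0})}$.

Two orbits from one slice lie in the same cell at every step. Their difference is propagated by the average of $\partial f_k$ along the segment joining them. By (C), this difference stays in the cones. The final image of the slice is therefore contained in a Lipschitz graph of bounded diameter, and its area is at most $C$.

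Property (C) also bounds the area Jacobian on the slice from below. The solution maps are injective, so the area formula and Fubini's theorem give

$$\operatorname{Leb}(\mathcal B)\le C\exp\Big(-\sum_{k=k_0}^{N-1}\{J(y(i_k))-\varepsilon_0\}\Big).$$

On $\Omega_0$, the signal up to time $k_0\tau$ agrees with the solution for a smooth, compactly supported modification of $a$. By Nash's inequality, that solution has density at most $C\epsilon^{-3}$ at time $k_0\tau$. It is independent of the later noise increments. Thus

$$\mathbb P(\iota=i,\ \Omega_0)\le C\epsilon^{-3}\exp\Big(-\sum_{k=k_0}^{N-1}\{J(y(i_k))-\varepsilon_0\}\Big).$$

Write $\operatorname{Ent}$ for Shannon entropy. It satisfies $\operatorname{Ent}(\iota)\ge\mathbb P(\Omega_0)\operatorname{Ent}(\iota\mid\Omega_0)$, and $\log(1/\epsilon)=o(N)$. For $\rho'$ small, we conclude that

$$\liminf N^{-1}\operatorname{Ent}(\iota)\ge\int J\,d\nu-2\varepsilon_0\ge\tfrac12.\tag{3.4}$$

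*Proof of (3.3).* The cell containing $X^{[0]}_{k\tau}$ is determined by the observations. By Lemma 2.2 and the null boundaries, the probability that it differs from $\iota_k$ tends to zero on average over $k$. Fano's inequality gives $\operatorname{Ent}(\iota\mid\mathcal Y_{N\tau})=o(N)$. The mutual information identity of Duncan (1970) now yields

$$\frac12\int_0^{N\tau}E\operatorname{tr}(H\bar P_sH^\top)\,ds=I(X_{[0,N\tau]};Y_{[0,N\tau]})\ge\operatorname{Ent}(\iota)-o(N).$$

Together with (3.4), this proves (3.3).

*Proof that $\nu(Z)=0$.* We use Misiurewicz's averaging argument (Walters, 1982, Chapter 8). For fixed $j$, subadditivity and concavity bound $N^{-1}\operatorname{Ent}(\iota)$, up to $o(1)$, by $j^{-1}$ times the entropy of the averaged law of $j$ consecutive symbols. That law converges to the law of the length-$j$ itinerary under $(f,\nu)$. Letting $j\to\infty$ and then $\varepsilon_0\to0$ in (3.4), we find that the Kolmogorov–Sinai entropy satisfies

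$$h_\nu(f)\ge\int J\,d\nu.\tag{3.5}$$

Apart from finitely many points, $Z$ is an embedded curve. A nonconstant orbit in $Z$ passes through a regular point and fills a relative neighborhood of that point. If the orbit is recurrent, it is therefore periodic. Hence every invariant measure on $Z$ has zero entropy.

At $\nu$-almost every point outside $Z$, recurrence shows that the flow direction has Lyapunov exponent zero. The exponent on $E^s$ is negative. The two exponents on $E^{cu}$ sum to the Birkhoff average $\bar J\ge1$, so they are $0$ and $\bar J$. Ruelle's inequality (Ruelle, 1978) bounds entropy by the integral of the sum of the positive exponents. Since entropy is affine, it gives

$$h_\nu(f)\le\int_{\Lambda\setminus Z}J\,d\nu.$$

Comparison with (3.5), using $J\ge1$, shows that $\nu(Z)=0$. ∎

### 3.4 A thin direction

Put

$$\delta=\max\{\epsilon,\sigma^2\},\qquad g_*=\sigma^2/\delta=\min\{1,g\}.$$

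Under (3.2), we have $\delta/\sigma\to0$.

**Lemma 3.6.** *There is $k_1=o(N)$ with the following property. For each $t=k\tau$ with $k_1\le k<N$, there is a $\mathcal Y_t$-measurable unit vector $w_t$ such that $w_s=\Phi(t,s)^{-\top}w_t$ satisfies*

$$\|w_s\cdot(X_s-m_s)\|_p\le C_p\delta\qquad(t\le s\le t+\tau,\ p\ge1).$$

*Proof.* Use (C) with $\varepsilon_0=1/8$, and take $k_0$ for a sufficiently small neighborhood of $\Lambda$. Set

$$j_0=\lceil\log(1/\sigma)\rceil,\qquad k_1=k_0+j_0,\qquad t'=t-j_0\tau.$$

Choose measurably a point $y_j\in\Lambda$ nearest to $X^{[0]}_{j\tau}$. Let $\mathcal E\in\mathcal Y_t$ be the event that (C) applies to $y_j$, $y_{j+1}$ and $\Phi(j\tau,(j+1)\tau)$ for all $k-j_0\le j<k$. This event occurs if $\Omega_0$ occurs and $|e_i|\le\sqrt\sigma$ at all integers $i\in[t',t]$. By Lemma 2.2, $\mathbb P(\mathcal E^c)=O(\sigma^p)$ for every $p$.

Solve $\dot w=-A^\top w$ from a normal vector to $E^{cu}_{y_{k-j_0}}$ at time $t'$, and rescale so that $|w_t|=1$. For an invertible matrix $L$, the ratio $|L^{-\top}w|/|w|$ equals the area expansion of $L$ on $w^\perp$, divided by $|\det L|$. Since $\operatorname{tr}A=-41/3$, property (C) shows that, on $\mathcal E$, the norm of $w$ grows by a factor of at least $e$ at each step. Hence, on $\mathcal E$,

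$$|w_{t'}|\le\sigma,\qquad |w_r|+|\dot w_r|\le Ce^{-(t-r)/\tau}\quad(t'\le r\le t+\tau).$$

The drift is quadratic. Therefore, up to a $\mathcal Y_s$-measurable term, $w_s\cdot X_s$ equals

$$w_{t'}\cdot e_{t'}+\frac12\int_{t'}^sw_r\cdot S[e_r^{\otimes2}]\,dr+\epsilon\,w_{t'}\cdot(V_s-V_{t'})+\epsilon\int_{t'}^s\dot w_r\cdot(V_s-V_r)\,dr.$$

This identity is pathwise, so the normalization at time $t$ causes no adaptedness problem. On $\mathcal E$, the expression is $O(\sigma^2+\epsilon)$ in every $L^p$. Conditional centering gives the claim on $\mathcal E$. On $\mathcal E^c$, use $|w_s|\le C$ for $s\in[t,t+\tau]$ and Hölder's inequality. ∎

### 3.5 The third cumulant and the proof of Theorem 3.2

Suppose that the theorem fails for some $\eta>0$. Then there is a sequence satisfying (3.2) along which

$$\mathcal D_T=o(g_*^{1+\eta}).\tag{3.6}$$

On each block $[t,t+\tau]$ of Lemma 3.6, put

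$$z_s=(X_s-m_s)/\sigma,\qquad\zeta_s=w_s\cdot(X_s-m_s)/\delta.$$

Let $\mathcal K_s$ be the sum of the norms of the third and fourth conditional cumulant tensors of $(z_s,\zeta_s)$. Below, $\Xi_s$ denotes a variable that is bounded in every $L^p$, uniformly in all parameters. It may change from line to line.

**Step 1: the cumulants are small.** Fix $p>4$, and put $\mathcal M=1+E[|(z_s,\zeta_s)|^p\mid\mathcal Y_s]$. Given $\mathcal Y_s$, the vector $(z_s,\zeta_s)$ is an affine function of $X_s$. Its distance to the Gaussian family is therefore at most $\Delta_s$.

A Gaussian law at distance $d<1/4$ from this conditional law gives mass at least $1/2$ to the centered ball of radius $(4\mathcal M)^{1/p}$. Its $p$th moment is then at most $C_p\mathcal M$. By Hölder's inequality, the moments of order $j\le4$ of the two laws differ by at most $C\mathcal M^{j/p}d^{1-j/p}$. The third and fourth Gaussian cumulants vanish, so

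$$\mathcal K_s\le C\mathcal M\Delta_s^{1-4/p}.$$

This bound is immediate when $\Delta_s\ge1/4$.

Choose $p$ with $1-4/p\ge1/(1+\eta)$. Hölder's inequality gives $\|\Xi_s\mathcal K_s\|_2\le C\|\Delta_s\|_2^{1/(1+\eta)}$. From now on, choose the block uniformly at random, independently of everything else, and include this choice in $E$. Jensen's inequality and (3.6) give

$$\Big(E\int_t^{t+\tau}\Xi_s^2\mathcal K_s^2\,ds\Big)^{1/2}=o(g_*).\tag{3.7}$$

**Step 2: the cumulant equations.** Let $\kappa_j$ be the $j$th cumulant tensor of $\pi_s$. Write $\kappa_j[\theta^i]$ for its contraction with $i$ copies of a vector $\theta$. Let $d\bar W=\sigma^{-1}(dY-Hm_s\,ds)$ be the innovation Wiener process.

All moments of the signal are finite, so the Kushner–Stratonovich equation applies to polynomials (Bain and Crisan, 2009). As an identity of formal power series, $\mathcal L(\theta)=\log\pi_s(e^{\theta\cdot x})$ satisfies

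$$d\mathcal L=\Big\{\theta\cdot\big(a(\nabla\mathcal L)+\tfrac12S[\nabla^2\mathcal L]\big)+\frac{\epsilon^2}2|\theta|^2-\frac{|H(\nabla\mathcal L-m_s)|^2}{2\sigma^2}\Big\}ds+\frac{H(\nabla\mathcal L-m_s)}\sigma\cdot d\bar W.$$

Its terms of degrees two and three are

$$d\kappa_2[\theta^2]=\big\{2\theta\cdot\partial a(m_s)\kappa_2\theta+\theta\cdot S[\kappa_3[\theta]]+\epsilon^2|\theta|^2-\sigma^{-2}|H\kappa_2\theta|^2\big\}ds+\sigma^{-1}H\kappa_3[\theta^2]\cdot d\bar W,\tag{3.8}$$

$$\begin{aligned}d\kappa_3[\theta^3]=3\big\{&\theta\cdot S[(\kappa_2\theta)^{\otimes2}]+\theta\cdot\partial a(m_s)\kappa_3[\theta^2]+\tfrac12\theta\cdot S[\kappa_4[\theta^2]]\\&-\sigma^{-2}H\kappa_2\theta\cdot H\kappa_3[\theta^2]\big\}ds+\sigma^{-1}H\kappa_4[\theta^3]\cdot d\bar W.\end{aligned}\tag{3.9}$$

The first term in (3.9) corresponds to the source term of the tensor $K$ in Kurisaki and Takeda (2026); see also Kurisaki (2026c). It is the only term that survives for a Gaussian law.

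**Step 3: the source term must vanish.** Fix $v\in\mathbb R^3$ and $\lambda\in\{0,1,2,3\}$, and put

$$v_s=\Phi(t,s)^{-\top}v,\qquad\theta_s=\lambda w_s/\delta+v_s/\sigma.$$

Then $\dot\theta_s=-A(s)^\top\theta_s$, $|\theta_s|\le C/\delta$, and $\theta_s\cdot(X_s-m_s)=\lambda\zeta_s+v_s\cdot z_s$. Consequently,

$$|\kappa_2\theta_s|\le\sigma\Xi_s,\qquad|\kappa_3[\theta_s^3]|\le C\mathcal K_s,$$

$$|\kappa_3[\theta_s^2]|+|\kappa_4[\theta_s^3]|\le C\sigma\mathcal K_s,\qquad|\kappa_4[\theta_s^2]|\le C\sigma^2\mathcal K_s.$$

When $\theta_s$ is inserted in (3.9), its time derivative replaces $\partial a(m_s)$ by $\partial a(m_s)-A(s)$, whose norm is at most $\sigma\Xi_s$. Since $\sigma^2/\delta\le1$, we obtain

$$d\big(\kappa_3[\theta_s^3]\big)=3\theta_s\cdot S[(\kappa_2\theta_s)^{\otimes2}]\,ds+r_s\,ds+r_s'\cdot d\bar W,\qquad|r_s|+|r'_s|\le\Xi_s\mathcal K_s.$$

Multiply by $\psi(s-t)$, where $\psi\in C_c^\infty(0,\tau)$, and integrate by parts. The Itô isometry and (3.7) give

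$$E\Big|\int_t^{t+\tau}\psi(s-t)\,\theta_s\cdot S[(\kappa_2\theta_s)^{\otimes2}]\,ds\Big|=o(g_*).$$

With $q_s=E[\zeta_sz_s\mid\mathcal Y_s]$, we have

$$\theta_s\cdot S[(\kappa_2\theta_s)^{\otimes2}]=g_*\Big(\lambda w_s+\frac\delta\sigma v_s\Big)\cdot S[(\lambda q_s+\bar P_sv_s)^{\otimes2}].$$

This is a cubic polynomial in $\lambda$, so its values at the four chosen points control its linear coefficient. Dividing by $g_*$ and using $\delta/\sigma\to0$, we conclude that

$$E\Big|\int_t^{t+\tau}\psi(s-t)\,w_s\cdot S[(\bar P_sv_s)^{\otimes2}]\,ds\Big|\longrightarrow0.\tag{3.10}$$

**Step 4: passage to the limit.** Dividing (3.8) by $\sigma^2$ gives

$$d\bar P_s=\big\{A\bar P_s+\bar P_sA^\top-\bar P_sH^\top H\bar P_s+O(\sigma\Xi_s+\epsilon^2/\sigma^2)\big\}ds+O(\mathcal K_s)\,d\bar W.$$

All coefficients have bounded moments. Hence $(X_t,w_t,(\bar P_{t+s})_{0\le s\le\tau})$ is tight, with the uniform topology on paths. Take a subsequential limit in law, denoted by $(x,w,(\bar P_s)_{0\le s\le\tau})$. Then $x$ has law $\nu$, $|w|=1$, and $\Phi(t,t+s)$ converges jointly to $\Phi_s=\partial\phi_s(x)$.

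By (3.7), the limit $\bar P$ solves the Riccati equation without system noise. Thus

$$\bar P_s=\Phi_s\bar P_0\Big(I+\int_0^s\Phi_r^\top H^\top H\Phi_r\,dr\;\bar P_0\Big)^{-1}\Phi_s^\top,\qquad\operatorname{range}\bar P_s=\Phi_s\operatorname{range}\bar P_0 .$$

Lemma 3.6 and $\delta/\sigma\to0$ give $\bar P_0w=0$. Apply (3.10) to countable dense families of $v$ and $\psi$. By continuity, almost surely,

$$(\Phi_s^{-\top}w)\cdot S[(\Phi_su)^{\otimes2}]=0\qquad\text{for all }u\in\operatorname{range}\bar P_0,\ 0\le s\le\tau.$$

Therefore $x$ is flat whenever $\bar P_0\ne0$.

By (3.3) and uniform integrability, $\bar P_0\neq0$ with positive probability. Lemma 3.4 then gives $\nu(Z)>0$, which contradicts Lemma 3.5. This proves Theorem 3.2. ∎

## 4 Summary and discussion

For dissipative systems satisfying [A2], the filter is uniformly close to a Gaussian law when $\sigma^2\sqrt{\log(1/\epsilon)}\ll\epsilon\le\sigma$. The covariance of that law is computed by a finite-dimensional recursion with a reset reference trajectory. For Lorenz–63, the exponent 2 cannot be improved.

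At a small fixed observation noise, the Lorenz–63 filter stays a positive averaged distance from every Gaussian law as $\epsilon\to0$, on the horizons of Theorem 3.2. An expansion with a Gaussian leading term therefore cannot have a total variation remainder that vanishes uniformly in time in this limit, however its mean and covariance are reset. This is consistent with the trend reported by Kurisaki and Takeda (2026). Our lower bound concerns the conditional distribution, so it does not by itself bound the error of their mean estimates or of an ensemble method.

Several questions remain. The center $\mu_t$ in Theorem 2.1 is not given by a finite-dimensional recursion. A factor $\sqrt{\log(1/\epsilon)}$ separates the proved Gaussian and non-Gaussian regimes. Observation of the third coordinate alone is not covered. Finally, the obstruction in Section 3 is quadratic. This suggests that a quadratic image of a Gaussian vector, as in the second-order representation of Kurisaki and Takeda, may remain accurate beyond the threshold.

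## References

- Araújo, V. and Pacifico, M. J. (2010). *Three-Dimensional Flows*. Springer.
- Bain, A. and Crisan, D. (2009). *Fundamentals of Stochastic Filtering*. Springer.
- Bocquet, M., Gurumoorthy, K. S., Apte, A., Carrassi, A., Grudzien, C. and Jones, C. K. R. T. (2017). Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. *SIAM/ASA J. Uncertain. Quantif.* 5.
- Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Carrillo, J. A., Hoffmann, F., Stuart, A. M. and Vaes, U. (2024). The mean-field ensemble Kalman filter: near-Gaussian setting. *SIAM J. Numer. Anal.* 62.
- Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.
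- Cowieson, W. and Young, L.-S. (2005). SRB measures as zero-noise limits. *Ergodic Theory Dynam. Systems* 25.
- Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19.
- Hairer, M., Stuart, A. M., Voss, J. and Wiberg, P. (2005). Analysis of SPDEs arising in path sampling. Part I: The Gaussian case. *Commun. Math. Sci.* 3.
- Konen, D. and Nickl, R. (2025). Data assimilation with the 2D Navier–Stokes equations: optimal Gaussian asymptotics for the posterior measure. arXiv:2507.18279.
- Kurisaki, M. (2026a). Asymptotic expansion of the Kallianpur–Striebel formula under perturbations of linear models. arXiv:2608.05842.
- Kurisaki, M. (2026b). Finite-dimensional recursions for small-noise expansions in nonlinear filtering. arXiv:2609.18229.
- Kurisaki, M. (2026c). Finite cumulant towers for small-system-noise expansions in nonlinear filtering. arXiv:2610.21986.
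- Kurisaki, M. and Takeda, K. (2026). A second-order asymptotic expansion for nonlinear filtering in the Lorenz–63 system. arXiv:2610.12512.
- Law, K. J. H., Shukla, A. and Stuart, A. M. (2014). Analysis of the 3DVAR filter for the partially observed Lorenz '63 model. *Discrete Contin. Dyn. Syst.* 34.
- Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.
- Morales, C. A., Pacifico, M. J. and Pujals, E. R. (2004). Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers. *Ann. of Math.* 160.
- Morzfeld, M. and Hodyss, D. (2019). Gaussian approximations in filters and smoothers for data assimilation. *Tellus A* 71.
- Paulin, D., Jasra, A., Crisan, D. and Beskos, A. (2019). Optimization based methods for partially observed chaotic systems. *Found. Comput. Math.* 19.
- Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51.
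- Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9.
- Sanz-Alonso, D. and Stuart, A. M. (2015). Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.* 3.
- Tucker, W. (2002). A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2.
- Walters, P. (1982). *An Introduction to Ergodic Theory*. Springer.
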